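# Strong Convergence of Dissipative Viscosity Approximation for Strongly Quasinonexpansive Mappings in Ball-Compact Metric Spaces and Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the viscosity approximation theorem of Wongchan and Saejung (2011) from Hilbert spaces to all ball-compact metric spaces, with no convexity or curvature assumption. For strongly quasinonexpansive mappings satisfying a demiclosedness condition, every bounded viscosity sequence converges, provided the weights are vanishing and nonsummable and the viscosity steps are strongly dissipative. This yields a strong convergence theorem in the Wasserstein space over a separable Hilbert space, where the viscosity step is the push-forward by a relaxed contraction. Two examples show that dissipativity cannot be omitted.

## 1. Introduction

Let $(X,d)$ be a metric space, and let $B(x,r)$ denote the closed ball with center $x$ and radius $r\ge0$. A mapping $T:X\to X$ is *quasinonexpansive* if its set of fixed points $\mathrm{Fix}(T)$ is nonempty and $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in\mathrm{Fix}(T)$. It is *strongly quasinonexpansive* if, in addition, $d(z_j,Tz_j)\to0$ for every bounded sequence $\{z_j\}$ such that $d(z_j,p)-d(Tz_j,p)\to0$ for some $p\in\mathrm{Fix}(T)$.

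The viscosity process of Moudafi [1] generalizes Halpern's iteration [2], and Maingé [3] adapted it to relaxed quasinonexpansive mappings. We start from the following improvement of Maingé's result.

**Theorem 1.1** (Wongchan and Saejung [4, Theorem 2.3]). *Let $C$ be a closed convex subset of a real Hilbert space. Let $T:C\to C$ be strongly quasinonexpansive with $I-T$ demiclosed at zero, and let $f:C\to C$ be a contraction. Assume that $\{\alpha_n\}\subset(0,1)$ satisfies*

(C1) $\alpha_n\to0$,

(C2) $\sum_n\alpha_n=\infty$.

*Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n\tag{1.1}$$
*converges in norm to a point $z\in\mathrm{Fix}(T)$ with $\langle f(z)-z,q-z\rangle\le0$ for all $q\in\mathrm{Fix}(T)$.*

Aoyama and Kohsaka [5] extended this theorem to sequences of mappings, and Aoyama [6] to contraction-like $f$. Rates for Halpern's iteration under error bounds are given in [7]. In nonlinear spaces, Halpern and viscosity theorems are known under an upper curvature bound [8–10]. The closest of these to Theorem 1.1 is the Halpern-type theorem of Kimura and Satô [9] for strongly quasinonexpansive mappings in CAT(1) spaces. These results rely on convexity properties of the distance along geodesics.

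Such convexity fails in the Wasserstein space $\mathcal P_2(H)$ over a Hilbert space $H$ of dimension at least two [11, Example 9.1.5]. Yet quasinonexpansive mappings arise naturally there, for instance as proximal mappings. Naldi and Savaré [12] and Bërdëllima and Steidl [13] proved *weak* convergence theorems for their iterates. We know of no counterpart of Theorem 1.1 in this space. In fact, its literal translation, with geodesics in place of segments, is false (Example 2.13).

To find a form of (1.1) that does carry over, consider mappings $S_\alpha:X\to X$, $\alpha\in(0,1)$, and put
$$D_\alpha(x,y):=\frac{d(S_\alpha x,y)^2-d(x,y)^2}{\alpha}.\tag{1.2}$$

**Proposition 1.2.** *Let $C$ be a convex subset of a Hilbert space, let $f:C\to C$ be a contraction with constant $k$, and let $S_\alpha:=\alpha f+(1-\alpha)I$. Then*
$$D_\alpha(x,y)+D_\beta(y,x)\le-2(1-k)\|x-y\|^2+\alpha\|f(x)-x\|^2+\beta\|f(y)-y\|^2.\tag{1.3}$$

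*Proof.* Expanding the square gives $D_\alpha(x,y)=2\langle f(x)-x,x-y\rangle+\alpha\|f(x)-x\|^2$. Add the corresponding identity for $D_\beta(y,x)$ and use $\langle f(x)-f(y),x-y\rangle\le k\|x-y\|^2$. □

The aim of this paper is to show that an inequality of type (1.3), together with a compactness property of balls, can replace the whole Hilbert structure. Theorem 2.2 proves convergence of bounded viscosity sequences in this setting. It contains Theorem 1.1, as well as the theorem of [5] for a fixed contraction, and it applies to $\mathcal P_2(H)$ (Theorem 2.10).

The usual proof first obtains $z$ from the metric projection onto $\mathrm{Fix}(T)$. That projection is not available here. We show instead that the iterates approach the fixed point set, and then that they form a Cauchy sequence.

## 2. Result

We begin with a standard lemma and some definitions.

**Lemma 2.1** (see [14, Lemma 2.3]). *Let $s_n\ge0$, $t_n\in(0,1)$, $\sum_nt_n=\infty$ and $\limsup_nc_n\le0$. If $s_{n+1}\le(1-t_n)s_n+t_nc_n$ for all $n$, then $s_n\to0$.*

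We call $X$ *ball-compact* if every family of closed balls with the finite intersection property has a common point. This is the compactness notion of Penot [15]. It holds in proper metric spaces and in closed convex subsets of reflexive Banach spaces. It implies completeness: for a Cauchy sequence $\{z_n\}$, consider the balls $B(z_n,\sup_{m\ge n}d(z_m,z_n))$.

Following Lim [16], a bounded sequence $\{z_j\}$ *$\Delta$-converges* to $q$ if
$$\limsup_{j\to\infty}\big(d(z_j,q)-d(z_j,y)\big)\le0\quad\text{for all }y\in X.\tag{2.1}$$
In a Hilbert space, weak convergence implies $\Delta$-convergence.

Let $\{T_n\}$ be quasinonexpansive self-mappings of $X$ with $F:=\bigcap_n\mathrm{Fix}(T_n)\ne\emptyset$. We use the following metric versions of the conditions in [5]. They are required for all $n_1<n_2<\cdots$ and all bounded sequences $\{z_j\}$.

(T1) If $d(z_j,p)-d(T_{n_j}z_j,p)\to0$ for some $p\in F$, then $d(z_j,T_{n_j}z_j)\to0$.

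(T2) If $d(z_j,T_{n_j}z_j)\to0$, then a subsequence of $\{z_j\}$ $\Delta$-converges to a point of $F$.

When $T_n=T$ for all $n$, condition (T1) says that $T$ is strongly quasinonexpansive, and (T2) plays the role of demiclosedness.

A family $\{S_\alpha\}_{\alpha\in(0,1)}$ of self-mappings of $X$ is *strongly dissipative* if the following hold for every bounded set $B\subset X$.

(S1) There is $M_0$ such that $d(S_\alpha x,x)\le M_0\alpha$ for all $x\in B$ and $\alpha\in(0,1)$.

(S2) For every $\varepsilon>0$ there are $\lambda>0$ and $\delta\in(0,1)$ such that
$$D_\alpha(x,y)+D_\beta(y,x)\le\lambda\big(\varepsilon-d(x,y)^2\big)\quad\text{for all }x,y\in B,\ \alpha,\beta\in(0,\delta].\tag{2.2}$$

Condition (S2) is a discrete metric analogue of the dissipativity used for evolution equations in Wasserstein spaces in [17].

Our main result is the following.

**Theorem 2.2.** *Let $X$ be a ball-compact metric space. Let $\{T_n\}$ be quasinonexpansive self-mappings of $X$ with $F:=\bigcap_n\mathrm{Fix}(T_n)\neq\emptyset$ that satisfy* (T1) *and* (T2). *Let $\{S_\alpha\}$ be strongly dissipative, and let $\{\alpha_n\}\subset(0,1)$ satisfy* (C1) *and* (C2). *Suppose that $\{x_n\}$ is a bounded sequence such that, for some $L\ge0$ and all $n$,*
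$$d(x_{n+1},S_{\alpha_n}T_nx_n)\le L\alpha_n\,d(x_n,T_nx_n).\tag{2.3}$$
*Then $\{x_n\}$ converges to a point $z\in F$. This point depends only on $F$ and $\{S_\alpha\}$, and*
$$\limsup_{\beta\downarrow0}D_\beta(p,z)<0\quad\text{for all }p\in F\setminus\{z\}.\tag{2.4}$$

The basic case is $x_{n+1}=S_{\alpha_n}T_nx_n$. The tolerance in (2.3) allows $f$ to be evaluated at $x_n$, as in (1.1).

We fix some notation for the proof. The set $F$ is closed, because $d(T_nx,x)\le2\operatorname{dist}(x,F)$ for all $x$ and $n$. Put
$$y_n:=T_nx_n,\qquad r_n:=d(x_n,y_n),\qquad\sigma(m,n):=\sum_{i=m}^{n-1}\alpha_i.$$
Choose $o\in F$ and $R\ge1$ such that all $x_n$, and hence all $y_n$, lie in $B(o,R)$. Let $B:=B(o,3R)$.

**Lemma 2.3.** *There is a mapping $Q:X\to F$ such that $d(Qx,p)\le d(x,p)$ for all $x\in X$ and $p\in F$.*

*Proof.* We use a minimality argument of the kind introduced by Bruck [18]. Write $u\preceq v$ if $d(u,p)\le d(v,p)$ for all $p\in F$. For a nonempty chain $\mathcal C$, the balls $B(p,d(v,p))$ with $p\in F$ and $v\in\mathcal C$ have the finite intersection property. A common point of these balls is a lower bound of $\mathcal C$.

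By Zorn's lemma, for each $x$ there is $q\preceq x$ such that $u\preceq q$ implies $q\preceq u$. Since $T_nq\preceq q$, we get $d(T_nq,o)=d(q,o)$ for all $n$. By (T1) and (T2), the constant sequence $q$ $\Delta$-converges to a point of $F$. Taking $y=q$ in (2.1) shows that this point is $q$. Put $Qx:=q$. □

**Lemma 2.4.** *There are constants $M$ and $K$ such that $d(x_{n+1},y_n)\le M\alpha_n$ and*
$$d(y_n,p)\le d(y_m,p)+M\sigma(m,n)\qquad(p\in F,\ m\le n).\tag{2.5}$$
*Moreover, for $p\in F\cap B$ we have $|D_{\alpha_n}(y_n,p)|\le K$ and*
$$d(y_{n+1},p)^2\le d(y_n,p)^2+\alpha_n\big(D_{\alpha_n}(y_n,p)+Kr_n\big).\tag{2.6}$$

*Proof.* Take $M_0$ from (S1) for $B$, and put $M:=M_0+2LR$. Then (2.3) gives $d(x_{n+1},y_n)\le M\alpha_n$. Since $d(y_{n+1},p)\le d(x_{n+1},p)$ for $p\in F$, (2.5) follows.

For $p\in F\cap B$ we have
$$|D_{\alpha_n}(y_n,p)|\le M_0(8R+M_0),\qquad d(x_{n+1},p)^2-d(S_{\alpha_n}y_n,p)^2\le L\alpha_nr_n(8R+M_0).$$
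So we may take $K:=(L+M_0)(8R+M_0)$. □

**Lemma 2.5.** *If $m_j<n_j$, $m_j\to\infty$ and $\sup_j\sigma(m_j,n_j)<\infty$, then $\sum_{i=m_j}^{n_j-1}\alpha_ir_i\to0$.*

*Proof.* Put $e_i:=d(x_i,o)-d(y_i,o)\ge0$. Since $e_i\le d(x_i,o)-d(x_{i+1},o)+M\alpha_i$, we have
$$\sum_{i=m}^{n-1}e_i\le R+M\sigma(m,n).$$
Let $\eta>0$. By (T1) there are $c>0$ and $N$ such that $r_i\le\eta$ whenever $i\ge N$ and $e_i<c$. As $r_i\le2R$, it follows that $r_i\le\eta+2Re_i/c$ for all $i\ge N$. Hence, for $m\ge N$,
$$\sum_{i=m}^{n-1}\alpha_ir_i\le\eta\,\sigma(m,n)+\frac{2R}{c}\big(R+M\sigma(m,n)\big)\sup_{i\ge m}\alpha_i.$$
Apply this to $(m_j,n_j)$, use (C1), and let $\eta\downarrow0$. □

The next lemma turns the $\Delta$-convergence in (T2) into a statement about distances.

**Lemma 2.6.** *We have $\operatorname{dist}(y_n,F)\to0$ and $r_n\to0$.*

*Proof.* Define
$$\rho:=\sup\ \inf_{p\in F}\ \liminf_{j\to\infty}d(y_{n_j},p),$$
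where the supremum is over all subsequences $\{y_{n_j}\}$. Then $\limsup_n\operatorname{dist}(y_n,F)\le\rho\le R$. Suppose that $\rho>0$. Take $\lambda$ and $\delta$ from (S2) for the set $B$ and $\varepsilon:=\rho^2/2$. Let $h\in(0,1)$ be so small that $\theta:=h^2+Mh<\rho$. We pass to subsequences below without changing notation.

*Step 1: choice of intervals.* Choose $n_1<n_2<\cdots$ with
$$\liminf_jd(y_{n_j},p)\ge\rho-h^2\quad\text{for all }p\in F.\tag{2.7}$$
For large $j$, let $m_j$ be the largest index with $\sigma(m_j,n_j)\ge h$. By (C1) and (C2), $m_j\to\infty$ and $\sigma(m_j,n_j)\to h$. By the definition of $\rho$, we may assume that some $q\in F$ satisfies
$$d(y_{m_j},q)\le\rho+h^2\quad\text{for all }j.\tag{2.8}$$
In particular, $q\in B$.

*Step 2: choice of an index in each interval.* Sum (2.6) with $p=q$. By (2.7), (2.8) and Lemma 2.5,
$$\sum_{i=m_j}^{n_j-1}\alpha_iD_{\alpha_i}(y_i,q)\ge(\rho-h^2)^2-(\rho+h^2)^2-o(1)=-4\rho h^2-o(1).\tag{2.9}$$
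By Lemma 2.5 there are positive numbers $\eta_j\to0$ with $\sum_{i=m_j}^{n_j-1}\alpha_ir_i\le\eta_j^2$. The indices $i\in[m_j,n_j)$ with $r_i>\eta_j$ have total weight $\sum\alpha_i\le\eta_j$. Since $|D_{\alpha_i}(y_i,q)|\le K$, deleting them preserves (2.9), and the total weight of the remaining indices tends to $h$. So, for large $j$, there is $l_j\in[m_j,n_j)$ with
$$r_{l_j}\le\eta_j,\qquad D_{\alpha_{l_j}}(y_{l_j},q)\ge-4\rho h-o(1).\tag{2.10}$$

*Step 3: the contradiction.* We may assume that $\{l_j\}$ is strictly increasing. By (T2), we may also assume that $\{x_{l_j}\}$, and hence $\{y_{l_j}\}$, $\Delta$-converges to some $q'\in F$. From (2.5), (2.7) and (2.8),
$$\limsup_jd(y_{l_j},q)\le\rho+\theta,\qquad\liminf_jd(y_{l_j},p)\ge\rho-\theta\quad\text{for all }p\in F.$$
The point $S_\delta q$ need not belong to $F$, but (2.1) gives
$$\liminf_jd(y_{l_j},S_\delta q)\ge\liminf_jd(y_{l_j},q')\ge\rho-\theta.$$
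Therefore $\liminf_jD_\delta(q,y_{l_j})\ge-4\rho\theta/\delta$. Combining this with (2.10) and (2.2), we obtain
$$-4\rho h-\frac{4\rho\theta}{\delta}\le\lambda\Big(\frac{\rho^2}{2}-(\rho-\theta)^2\Big).$$
The numbers $\lambda$ and $\delta$ do not depend on $h$. Letting $h\downarrow0$ gives $0\le-\lambda\rho^2/2$, which is impossible.

Thus $\rho=0$ and $\operatorname{dist}(y_n,F)\to0$. Finally,
$$r_{n+1}\le2\operatorname{dist}(x_{n+1},F)\le2\operatorname{dist}(y_n,F)+2M\alpha_n\to0.\qquad\square$$

We now compare $\{y_n\}$ with a finite auxiliary sequence in $F$ that has a fixed step size. Comparing two discretizations in this way is familiar from nonlinear semigroup theory [19].

**Lemma 2.7.** *For every $\varepsilon>0$ there are points $p_0,\dots,p_{J-1}\in F$, depending only on $\varepsilon$, $o$, $R$, $Q$ and $\{S_\alpha\}$, such that the function $\Phi(y):=\frac1J\sum_{j=0}^{J-1}d(y,p_j)^2$ satisfies*
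$$\limsup_n\Phi(y_n)\le2\varepsilon.$$

*Proof.* Take $\lambda$ and $\delta$ from (S2) for $B$ and $\varepsilon$, and take an integer $J_0\ge R^2/(\lambda\delta\varepsilon)$. Define
$$p_0:=o,\qquad p_{j+1}:=QS_\delta p_j.$$
Let $J$ be the first index $j\ge1$ such that $d(p_j,o)>2R$ or $j=J_0$. Then $p_0,\dots,p_{J-1}\in F\cap B$.

By Lemma 2.3 and the triangle inequality,
$$d(p_{j+1},y_n)\le d(S_\delta p_j,y_n)+2\operatorname{dist}(y_n,F).$$
So Lemma 2.6 gives, for each $j<J$ and as $n\to\infty$,
$$-D_\delta(p_j,y_n)\le\frac{d(p_j,y_n)^2-d(p_{j+1},y_n)^2}{\delta}+o(1).$$
Averaging over $j$, we get
$$-\frac1J\sum_{j=0}^{J-1}D_\delta(p_j,y_n)\le\frac{d(o,y_n)^2-d(p_J,y_n)^2}{J\delta}+o(1)\le\lambda\varepsilon+o(1).\tag{2.11}$$
For the last inequality, note that the numerator is negative if $d(p_J,o)>2R$. Otherwise $J=J_0$ and the numerator is at most $R^2$.

For large $n$, (2.2) gives
$$D_{\alpha_n}(y_n,p_j)\le-D_\delta(p_j,y_n)+\lambda\big(\varepsilon-d(y_n,p_j)^2\big).$$
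Insert this in (2.6), average over $j$, and use (2.11) and $r_n\to0$. The result is
$$\Phi(y_{n+1})\le(1-\lambda\alpha_n)\Phi(y_n)+\lambda\alpha_n\big(2\varepsilon+o(1)\big).$$
Now apply Lemma 2.1 to a tail of the sequence $s_n:=\max\{\Phi(y_n)-2\varepsilon,0\}$. □

*Proof of Theorem 2.2.* For $\Phi$ as in Lemma 2.7, we have $d(u,v)^2\le2\Phi(u)+2\Phi(v)$ for all $u,v\in X$. Hence $\limsup_{m,n\to\infty}d(y_m,y_n)^2\le8\varepsilon$ for every $\varepsilon>0$. So $\{y_n\}$ is a Cauchy sequence and has a limit $z$. By Lemma 2.6, $z\in F$ and $x_n\to z$.

Let $z'$ be the limit of a second sequence satisfying the hypotheses with the same $F$ and $\{S_\alpha\}$, but possibly with other mappings, weights and constant $L$. We can use the same $o$, $R$ and $Q$ for both sequences, and hence the same $\Phi$. Then $d(z,z')^2\le8\varepsilon$ for every $\varepsilon>0$, so $z=z'$.

Finally, let $p\in F\setminus\{z\}$, and enlarge $R$ so that $p\in B$. By (2.6), (C2) and $r_n\to0$, we have $\limsup_nD_{\alpha_n}(y_n,p)\ge0$. Take $\lambda$ and $\delta$ from (S2) for $\varepsilon:=d(p,z)^2/2$. Apply (2.2) to the pair $(y_n,p)$ and pass to the limit along a subsequence realizing this upper limit. We obtain
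$$D_\beta(p,z)\le-\frac{\lambda}{2}\,d(p,z)^2\quad\text{for all }\beta\in(0,\delta].$$
This proves (2.4). □

**Corollary 2.8.** *Theorem 1.1 holds. It remains true when $T$ is replaced by quasinonexpansive mappings $T_n:C\to C$ satisfying* (T1) *and* (T2)*, and $\mathrm{Fix}(T)$ by their nonempty common fixed point set $F$.*

*Proof.* By weak compactness, $C$ is ball-compact, and demiclosedness of $I-T$ implies (T2). Let $k$ be the contraction constant of $f$. The family $S_\alpha=\alpha f+(1-\alpha)I$ is strongly dissipative by Proposition 1.2, and (2.3) holds with $L=k$. The sequence is bounded, because
$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|\qquad(p\in F).$$
So Theorem 2.2 applies, and (2.4) reads $\langle f(p)-p,p-z\rangle<0$ for $p\in F\setminus\{z\}$. The set $F$ is convex. For $q\in F\setminus\{z\}$, take $p=z+t(q-z)$ and let $t\downarrow0$. □

We turn to Wasserstein spaces. Let $H$ be a separable real Hilbert space. Let $\mathcal P_2(H)$ be the separable metric space of Borel probability measures on $H$ with finite second moment, equipped with the quadratic Wasserstein distance $W$. We write $\Gamma_o(\mu,\nu)$ for the set of optimal plans and $\#$ for the push-forward.

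Following [12], we write $\mu_j\rightharpoonup\mu$ if $\int\zeta\,d\mu_j\to\int\zeta\,d\mu$ for every sequentially weakly continuous $\zeta:H\to\mathbb R$ with $\zeta(x)=o(\|x\|^2)$ as $\|x\|\to\infty$. In finite dimensions, this is narrow convergence with bounded second moments.

**Lemma 2.9** (Naldi and Savaré [12]). *Every bounded sequence in $\mathcal P_2(H)$ has a weakly convergent subsequence. If $\mu_j\rightharpoonup\mu$, then*
$$W(\mu,\nu)^2+\liminf_jW(\mu_j,\mu)^2\le\liminf_jW(\mu_j,\nu)^2\quad\text{for all }\nu\in\mathcal P_2(H).\tag{2.12}$$

Applied to subsequences, (2.12) shows that weak convergence implies $\Delta$-convergence. It also shows that closed balls are weakly sequentially closed. Finally, it shows that two weakly convergent sequences with $W(\mu_j,\mu_j')\to0$ have the same limit.

A *contraction field* is a family of Borel mappings $f_\mu\in L^2(\mu;H)$, $\mu\in\mathcal P_2(H)$, such that for some $k\in[0,1)$,
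$$\int\|f_\mu(x)-f_\nu(y)\|^2\,d\gamma(x,y)\le k^2W(\mu,\nu)^2\quad\text{for all }\mu,\nu\text{ and all }\gamma\in\Gamma_o(\mu,\nu).\tag{2.13}$$
One example is $f_\mu=f$ for a fixed contraction $f$ of $H$. Another is $f_\mu(x)=\int\psi(x,x')\,d\mu(x')$, where the Lipschitz constants of $\psi$ in its two variables have sum less than $1$. No gradient structure is required.

**Theorem 2.10.** *Let $T:\mathcal P_2(H)\to\mathcal P_2(H)$ be strongly quasinonexpansive. Assume that $T\mu=\mu$ whenever a bounded sequence satisfies $\mu_j\rightharpoonup\mu$ and $W(\mu_j,T\mu_j)\to0$. Let $\{f_\mu\}$ be a contraction field, and let $\{\alpha_n\}\subset(0,1)$ satisfy* (C1) *and* (C2). *For any $\mu_1\in\mathcal P_2(H)$, define*
$$\nu_n:=T\mu_n,\qquad\mu_{n+1}:=\big(\alpha_nf_{\nu_n}+(1-\alpha_n)I\big)_\#\nu_n.\tag{2.14}$$
*Then $W(\mu_n,z)\to0$, where $z$ is the unique element of $\mathrm{Fix}(T)$ such that*
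$$\int\langle f_z(x)-x,\,y-x\rangle\,d\gamma(x,y)\le0\quad\text{for all }q\in\mathrm{Fix}(T)\text{ and all }\gamma\in\Gamma_o(z,q).\tag{2.15}$$

*Proof.* We first check that $\mathcal P_2(H)$ is ball-compact. By separability, it suffices to consider a countable family of closed balls with the finite intersection property. Choose a point in the intersection of the first $j$ balls for each $j$. By Lemma 2.9, a subsequence of these points converges weakly, and its limit lies in every ball. Lemma 2.9 also gives (T2).

Put $g_\mu:=f_\mu-I$, $N(\mu):=\|g_\mu\|_{L^2(\mu)}$ and $S_\alpha\mu:=(I+\alpha g_\mu)_\#\mu$. By (2.13), $N(\mu)\le N(\nu)+(1+k)W(\mu,\nu)$, so $N$ is bounded on bounded sets. Since $W(S_\alpha\mu,\mu)\le\alpha N(\mu)$, condition (S1) holds.

For $\gamma\in\Gamma_o(\mu,\nu)$, the image of $\gamma$ under $(x,y)\mapsto(x+\alpha g_\mu(x),y)$ is a coupling of $S_\alpha\mu$ and $\nu$. Hence
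$$D_\alpha(\mu,\nu)\le2\int\langle g_\mu(x),x-y\rangle\,d\gamma+\alpha N(\mu)^2,\tag{2.16}$$
$$W(S_\alpha\mu,\nu)\le(1-(1-k)\alpha)W(\mu,\nu)+\alpha N(\nu).\tag{2.17}$$
Also, (2.13) gives
$$\int\langle g_\mu(x)-g_\nu(y),x-y\rangle\,d\gamma\le-(1-k)W(\mu,\nu)^2.\tag{2.18}$$
Applying (2.16) to $\gamma$ and to its reverse, and using (2.18), we obtain (S2). Inequality (2.17) with $\nu\in\mathrm{Fix}(T)$ shows that $\{\mu_n\}$ is bounded. By Theorem 2.2, $\{\mu_n\}$ converges to some $z\in\mathrm{Fix}(T)$ satisfying (2.4).

To prove (2.15), let $q\in\mathrm{Fix}(T)$ and $\gamma\in\Gamma_o(z,q)$. The case $q=z$ is trivial, so assume $q\ne z$. For $t\in(0,1)$, put $x_t:=(1-t)x+ty$ and $p_t:=(x_t)_\#\gamma$. The plans $(x,x_t)_\#\gamma$ and $(x_t,y)_\#\gamma$ are optimal, and
$$W(z,p_t)=tW(z,q),\qquad W(p_t,q)=(1-t)W(z,q).$$
The mapping $T$ increases neither of these two distances, so by the triangle inequality it preserves both. Since $T$ is strongly quasinonexpansive, $p_t\in\mathrm{Fix}(T)$.

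By (2.4), $W(S_\beta p_t,z)<W(p_t,z)$ for small $\beta$. The triangle inequality then gives $W(S_\beta p_t,q)>W(p_t,q)$, that is, $D_\beta(p_t,q)>0$. Apply (2.16) to the plan $(x_t,y)_\#\gamma$ and let $\beta\downarrow0$. Since $x_t-y=(1-t)(x-y)$, we get
$$\int\langle g_{p_t}(x_t),x-y\rangle\,d\gamma\ge0.$$
By (2.13), $\|g_{p_t}(x_t)-g_z(x)\|_{L^2(\gamma)}\le(1+k)tW(z,q)$. Letting $t\downarrow0$ yields (2.15).

If $z$ and $z'$ both satisfy (2.15), add the two inequalities for a plan in $\Gamma_o(z,z')$ and its reverse. Then (2.18) gives $z=z'$. □

**Example 2.11.** Let $\varphi_1,\dots,\varphi_m:\mathcal P_2(H)\to(-\infty,\infty]$ be proper and weakly sequentially lower semicontinuous, with a common minimizer. Assume that they are convex along generalized geodesics with arbitrary base point (see [11, Section 9.2]). For $\tau>0$, let $J_i\mu$ be the minimizer of $\varphi_i+W(\cdot,\mu)^2/(2\tau)$. The standard proximal inequality (see [11, Theorem 4.1.2]) reads
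$$W(J_i\mu,\nu)^2\le W(\mu,\nu)^2-W(\mu,J_i\mu)^2+2\tau\big(\varphi_i(\nu)-\varphi_i(J_i\mu)\big).$$
Put $T:=J_m\cdots J_1$, $\mu^0:=\mu$ and $\mu^i:=J_i\mu^{i-1}$. For every common minimizer $p$,
$$W(\mu,p)^2-W(T\mu,p)^2\ge\sum_{i=1}^m\Big(W(\mu^{i-1},\mu^i)^2+2\tau\big(\varphi_i(\mu^i)-\min\varphi_i\big)\Big).$$
So $\mathrm{Fix}(T)$ is the set of common minimizers, and $T$ is strongly quasinonexpansive. If $\{\mu_j\}$ is bounded, $\mu_j\rightharpoonup\mu$ and $W(\mu_j,T\mu_j)\to0$, then $\mu_j^i\rightharpoonup\mu$ and $\varphi_i(\mu_j^i)\to\min\varphi_i$ for each $i$. Hence $\mu\in\mathrm{Fix}(T)$, and Theorem 2.10 applies.

For instance, take $f_\mu\equiv0$. Dilating by the factor $1-\alpha_n$ after each cycle then makes the cyclic proximal method converge in $W$ to the common minimizer of least second moment.

The last two examples show that (S2) cannot be omitted from Theorem 2.2. In the first, each $S_\alpha$ is a $(1-\alpha)$-contraction. For related phenomena in nonsmooth norms, see [20].

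**Example 2.12.** Let $X=\mathbb R^2$ with the $\ell^1$-norm. Define $T(s,0):=(s,0)$ and
$$T(s,t):=\Big(s+\frac t2\sin\log|t|,\ 0\Big)\quad\text{for }t\ne0.$$
For $x=(s,t)$ and $p\in\mathrm{Fix}(T)=\mathbb R\times\{0\}$, we have $\|Tx-p\|\le\|x-p\|-|t|/2$ and $\|x-Tx\|\le3|t|/2$. So (T1) and (T2) hold.

Let $u:=(0,1)$, $S_\alpha x:=\alpha u+(1-\alpha)x$, $\alpha_n:=1/(n+1)$ and $x_1:=u$. The process $x_{n+1}=S_{\alpha_n}Tx_n$ gives $x_n=(s_n,1/n)$, where
$$s_n=-\frac1{2n}\sum_{j<n}\sin\log j=\frac{\cos\log n-\sin\log n}{4}+o(1).$$
This sequence is bounded and divergent.

**Example 2.13.** In $\mathcal P_2(\mathbb R^2)$, Halpern's iteration along geodesics can miss the fixed point nearest to the anchor.

For $v\in\mathbb R^2$, let $m_v$ be the measure with mass $1/2$ at each of $v$ and $-v$. Put $e:=(1,0)$ and $F:=\{m_{te}:t\ge0\}$. Let $|\mu|^2$ be the second moment of $\mu$. Let $a(\mu)\ge0$ be the maximum of $\int\langle x,y\rangle\,d\gamma$ over all couplings $\gamma$ of $\mu$ and $m_e$. Then $a(m_v)=|\langle v,e\rangle|$ and
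$$W(\mu,m_{te})^2=|\mu|^2-2t\,a(\mu)+t^2\qquad(t\ge0).\tag{2.19}$$
Hence $P\mu:=m_{a(\mu)e}$ is the point of $F$ nearest to $\mu$, and
$$W(\mu,q)^2=W(\mu,P\mu)^2+W(P\mu,q)^2\qquad(q\in F).\tag{2.20}$$

For $n\ge1$, put
$$v_n:=\frac1n\big(\sqrt{n-1}-1,\ \sqrt{n-1}+2\big),\qquad w_n:=\frac1{\sqrt n}(1,1).$$
The measures $m_{v_n}$ are distinct and lie outside $F$. Define $Tm_{v_n}:=m_{w_n}$, and $T\mu:=P\mu$ for all other $\mu$. We have $a(m_{v_n})\le a(m_{w_n})$ and $\|v_n\|>\|w_n\|$. So (2.19) gives
$$W(m_{v_n},q)^2-W(m_{w_n},q)^2\ge\|v_n\|^2-\|w_n\|^2>0\qquad(q\in F).$$
Together with (2.20) and $v_n,w_n\to0$, this shows that $T$ is strongly quasinonexpansive with $\mathrm{Fix}(T)=F$. Moreover, $W(\mu_j,T\mu_j)\to0$ implies $\operatorname{dist}(\mu_j,F)\to0$. Since closed bounded subsets of $F$ are compact, $T$ satisfies (T2) and the demiclosedness hypothesis of Theorem 2.10.

Take the anchor $m_u$ with $u:=v_1=(-1,2)$, and let $\alpha_n:=1/(n+1)$ and $\mu_1:=m_u$. Let $\mu_{n+1}$ be the point at fraction $\alpha_n$ of the geodesic from $T\mu_n$ to $m_u$. Since $\langle w_n,u\rangle>0$, the unique geodesic from $m_{w_n}$ to $m_u$ is $t\mapsto m_{(1-t)w_n+tu}$. Also,
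$$(1-\alpha_n)w_n+\alpha_nu=v_{n+1}.$$
By induction, $\mu_n=m_{v_n}$, which converges to the Dirac mass at the origin. But the fixed point nearest to $m_u$ is $m_e$. The same process started at $m_e$ has $\mu_{n+1}=m_{(1,-2\alpha_n)}\to m_e$. So the limit also depends on the starting point.

## 3. Conclusion

The viscosity theorem for strongly quasinonexpansive mappings does not depend on linear structure, convexity or a curvature bound. Under (C1) and (C2), bounded viscosity sequences converge in every ball-compact metric space, provided the mappings satisfy (T1) and (T2) and the viscosity steps are strongly dissipative. In Hilbert spaces this recovers the theorem of Wongchan and Saejung. In Wasserstein spaces over separable Hilbert spaces, it gives convergence in the Wasserstein distance for push-forward steps, together with existence and uniqueness for the variational inequality (2.15). Geodesic steps toward a general anchor measure are not covered, and Example 2.13 shows that the conclusion can fail for them.
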